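# Bilinear Fractional QCQP and the Limits of SDP in ML Steering Direction Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Maio, Huang, Palomar, Zhang, and Farina showed that Semidefinite Programming (SDP) gives the exact Maximum Likelihood (ML) steering direction under one quadratic constraint, when the sequence of signal amplitudes is either arbitrary or known up to a factor. We determine what happens between these two scenarios. We require the squared cosine between the amplitude sequence and a nominal one to be at least $\gamma$, so that $\gamma=0$ and $\gamma=1$ are the known cases. For every $\gamma<1$, the worst-case ratio between the standard SDP relaxation and the ML statistic is exactly $1+\gamma$. For $0<\gamma<1$, we then prove that no SDP of any size in which the data enter linearly is exact. This holds with at least six snapshots, for every nontrivial steering constraint that has a linear term and satisfies a rank condition, which is generic for nine or more sensors. Without the linear term, the relaxation is tight. Finally, we allow $m$ homogeneous constraints in total. If the separate relaxations of the two uncertainty sets are exact (for the amplitudes, only on rank-one objectives), the worst-case ratio is exactly $\lfloor\sqrt{m+1}\rfloor$.

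**Index terms.** Fractional QCQP, Steering Direction Estimation, Relaxation Gap, Spectrahedral Shadow, Radar Detection.

## I. INTRODUCTION

A radar echo collected by an array over several snapshots is the product of a steering vector and an amplitude sequence. Calibration and pointing errors make the first factor uncertain. Doppler mismatch and target fluctuation do the same to the second.

In [1], the steering vector obeys a general quadratic inequality, and the amplitude sequence is either free (Scenario 1) or known up to a complex factor (Scenario 2). In both cases, ML estimation is a fractional Quadratically Constrained Quadratic Problem (QCQP) with a tight SDP relaxation. Since the method works with no knowledge of the amplitudes and with full knowledge, one might expect it to work with partial knowledge too.

Existing results do not settle this question. The decompositions of [2], [3] and the rank bounds of [4], [5] give tightness for few constraints, and SDP relaxation has been applied to other uncertainty sets for a single steering vector [6], [7]. For four complex constraints, [8] tests tightness instance by instance. The results of [5], [9] on several vector variables need a separable objective, whereas ours couples the two factors. Approximation bounds are known for intersections of centered ellipsoids [10], but with several indefinite constraints the ratio can be unbounded [11]. Bilinear relaxation gaps are constants of Grothendieck type, and the complex constant for $2\times2$ matrices is one [12].

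A gap in one relaxation also leaves room for a better one. Indeed, bilinear optimization over two real ellipsoids has an exact SDP formulation [13]; see [14] for recent applications. Obstructions to all SDP formulations were introduced by Scheiderer [15], and have been established for separable quantum states [16] and copositive cones [17], [18]. We know of no published obstruction for a bilinear problem with one quadratic inequality on each normalized factor.

We join the scenarios of [1] by a family of amplitude cones, indexed by $\gamma\in[0,1]$, and prove three results.

- The worst-case ratio of the standard relaxation is exactly $1+\gamma$ for $\gamma<1$ (Theorem 3.4). Tightness in Scenario 2 is therefore unstable: an arbitrarily small amplitude uncertainty can open a gap of almost 3 dB.
- Under the hypotheses of Theorem 3.5, the scenarios of [1] are the *only* members of the family that have an exact SDP formulation, linear in the data. For white disturbance, at least nine sensors, and at least six snapshots, this covers every sufficiently small steering ellipsoid whose matrix has distinct eigenvalues.
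- For $m$ homogeneous constraints, under exactness assumptions on the separate factors, the worst-case ratio is exactly $\lfloor\sqrt{m+1}\rfloor$ (Theorem 3.3).

The upper bound in the last result follows quickly from the known rank bound. The main contributions are the exact constants and the impossibility theorem.

Section II formulates the problem. Section III states the results, Section IV gives two radar applications, and Section V concludes. The longer proofs are in the Appendix.

### A. Notation

The symbols $(\cdot)^*$ and $(\cdot)^\dagger$ denote the conjugate and the conjugate transpose, $j=\sqrt{-1}$, and $\Re$, $\Im$ are the real and imaginary parts. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $X\succeq0$ ($X\succ0$) for a positive semidefinite (definite) Hermitian matrix. The optimal value of a problem $\mathcal P$ is $v(\mathcal P)$. SOS stands for "sum of squares."

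A *spectrahedral shadow*, or *shadow*, is a linear image of the solution set of a Linear Matrix Inequality (LMI). Linear images, affine sections, and polars of shadows are shadows [19].

## II. JOINT ML ESTIMATION: PROBLEM FORMULATION

An array of $N\ge2$ sensors collects $M\ge2$ snapshots
$$z_t=\alpha q_t^*\,p+n_t,\qquad t=1,\dots,M.$$
The $n_t$ are independent, zero-mean, circular Gaussian vectors with covariance $R\succ0$, and $\alpha\in\mathbb C$ is unknown. As in [1], the steering vector belongs to a nonempty set
$$\Omega=\{p\in\mathbb C^N:\ \|p\|=1,\ \ p^\dagger Ap+2\Re(b^\dagger p)+c\ge0\},\tag{1}$$
with $A$ Hermitian and $c$ real. An example is the elliptical constraint $(p-p_0)^\dagger E(p-p_0)\le1$, with $\|p_0\|=1$.

The normalized amplitude sequence $q$ belongs to a set $\Gamma\subset\mathbb C^M$ of the same form. Our main case is the cone
$$\Gamma_\gamma=\{q:\ \|q\|=1,\ |q_0^\dagger q|^2\ge\gamma\},\qquad\|q_0\|=1.\tag{2}$$
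Scenario 1 is $\gamma=0$, and Scenario 2 is $\gamma=1$. Let $Z=[z_1,\dots,z_M]$. Maximizing the likelihood over $\alpha$ leaves the statistic
$$T(Z)=\max_{p\in\Omega,\ q\in\Gamma}\frac{|p^\dagger R^{-1}Zq|^2}{p^\dagger R^{-1}p}.\tag{3}$$

We embed (3) in a homogeneous problem. Let
$$\mathcal X=\{x:\ x^\dagger Cx=1,\ \ x^\dagger A_ix\unrhd_i0,\ i=1,\dots,k\},$$
$$\mathcal K_{\mathcal X}=\{X\succeq0:\ \operatorname{tr}(CX)=1,\ \ \operatorname{tr}(A_iX)\unrhd_i0,\ i=1,\dots,k\},$$
where $C\succeq0$, the $A_i$ are Hermitian, and each $\unrhd_i$ is $\ge$ or $=$. Define $\mathcal Y$ and $\mathcal K_{\mathcal Y}$ likewise, with a normalizing matrix $D$ and $l$ constraints, and put $m=k+l$. We assume throughout that $\mathcal X,\mathcal Y$ are nonempty and that $\mathcal K_{\mathcal X},\mathcal K_{\mathcal Y}$ are compact. The bilinear problem is
$$\mathcal P:\qquad\max\ |x^\dagger Gy|^2\quad\text{subject to}\quad x\in\mathcal X,\ y\in\mathcal Y.$$

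Problem (3) has this form.

- If $b=0$, take $x$ proportional to $p$, $C=R^{-1}$, and the single constraint $x^\dagger(A+cI)x\ge0$.
- If $b\ne0$, follow [1]. Take $x$ proportional to $(p,1)$, $C=\operatorname{diag}(R^{-1},0)$, and the two constraints
$$x^\dagger\begin{bmatrix}A&b\\ b^\dagger&c\end{bmatrix}x\ge0,\qquad x^\dagger\begin{bmatrix}I&0\\0&-1\end{bmatrix}x=0.$$

Treat $\Gamma$ in the same way, with $I$ in place of $R$. Then $G$ is $R^{-1}Z$, padded with zeros if needed.

The standard relaxation is
$$\mathcal R:\qquad\max\ \big(\Re\operatorname{tr}(G^\dagger W)\big)^2\quad\text{subject to}\quad\begin{bmatrix}X&W\\W^\dagger&Y\end{bmatrix}\succeq0,\ \ X\in\mathcal K_{\mathcal X},\ \ Y\in\mathcal K_{\mathcal Y}.$$
Since $W$ can change sign, it is solved by the SDP that maximizes $\Re\operatorname{tr}(G^\dagger W)$. Clearly $v(\mathcal P)\le v(\mathcal R)$. A feasible block matrix of rank $r$ can be written with factors $P,Q$ of $r$ columns:
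$$X=PP^\dagger,\quad Y=QQ^\dagger,\quad W=PQ^\dagger,\qquad\Re\operatorname{tr}(G^\dagger W)=\Re\operatorname{tr}(P^\dagger GQ).\tag{4}$$

## III. EXACT RELAXATION GAPS AND NONEXISTENCE OF AN EXACT SDP

We first bound the gap by the number of constraints. We then compute it for the cone (2), and finally consider arbitrary SDP formulations.

### A. The Gap with $m$ Constraints

Call $\mathcal X$ *exact* if
$$\max_{X\in\mathcal K_{\mathcal X}}\operatorname{tr}(SX)=\max_{x\in\mathcal X}x^\dagger Sx$$
for all $S\succeq0$. Call it *rank-one exact* if this holds for all $S\succeq0$ of rank one. These are the properties needed in Scenarios 1 and 2, respectively. The next lemma is essentially the tightness result of [1].

**Lemma 3.1:** If $k\le2$, then $\mathcal X$ is exact.

*Proof:* By [2, Theorem 2.1], any $X\succeq0$ of rank $r$ is a sum of $r$ terms $x_\nu x_\nu^\dagger$ with $x_\nu^\dagger A_ix_\nu=\operatorname{tr}(A_iX)/r$ for two prescribed Hermitian matrices $A_1,A_2$. For $X\in\mathcal K_{\mathcal X}$, each $x_\nu$ thus satisfies the homogeneous constraints. Compactness of $\mathcal K_{\mathcal X}$ forces $x_\nu^\dagger Cx_\nu>0$. Hence $X$ is a convex combination of matrices $xx^\dagger$ with $x\in\mathcal X$. ■

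**Lemma 3.2:** Problem $\mathcal R$ has an optimal solution whose rank $r$ satisfies $r^2\le m+1$.

*Proof:* See Appendix A. ■

**Theorem 3.3:** If $\mathcal X$ is exact and $\mathcal Y$ is rank-one exact, then
$$v(\mathcal R)\le\lfloor\sqrt{m+1}\rfloor\,v(\mathcal P).$$
For every $m$, some instance satisfying these assumptions attains equality with $v(\mathcal P)>0$.

*Proof:* Factor the solution of Lemma 3.2 as in (4). The matrix $P^\dagger GQ$ is $r\times r$, so
$$v(\mathcal R)\le r\|P^\dagger GQ\|_F^2=r\operatorname{tr}(GYG^\dagger X)\le r\max_{x\in\mathcal X}x^\dagger GYG^\dagger x\le r\,v(\mathcal P).\tag{5}$$
The last two steps use the exactness of $\mathcal X$ and the rank-one exactness of $\mathcal Y$. Instances with equality are given in Section IV-B. ■

For problem (3) we have $m\le4$, so the ratio is at most 2. If neither constraint has a linear term, then $m=2$ and the relaxation is tight. By (5), the following procedure returns a feasible pair of value at least $v(\mathcal R)/\lfloor\sqrt{m+1}\rfloor$.

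**Algorithm 1: Joint estimation of steering direction and amplitudes**

1. Solve $\mathcal R$ and reduce the rank as in Lemma 3.2, obtaining $Y$.
2. Find $x^\star$ maximizing $x^\dagger GYG^\dagger x$ over $\mathcal X$.
3. Find $y^\star$ maximizing $|(x^\star)^\dagger Gy|^2$ over $\mathcal Y$, and output $(x^\star,y^\star)$.

For problem (3), steps 2 and 3 are instances of the fractional QCQP solved in [1].

### B. The Gap Between the Two Scenarios

**Theorem 3.4:** Fix $N,M\ge2$ and $R\succ0$, and let $\Gamma=\Gamma_\gamma$. If $0\le\gamma<1$, then
$$\sup\frac{v(\mathcal R)}{T(Z)}=1+\gamma,$$
where the supremum is over all sets (1) and all data with $T(Z)>0$. It is approached by elliptical constraints with $E\succ0$ and diameter tending to zero. If $\gamma=1$, the relaxation is tight.

*Proof:* See Appendix B. ■

Letting $\gamma\uparrow1$ shows that the factor 2 for problem (3) cannot be improved. The example uses an ellipsoid whose intersection with the sphere is nearly a real segment. The relaxation pairs each endpoint with a different component of the amplitude sequence and collects the energy of both pairs.

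### C. Nonexistence of an Exact SDP

Consider the acceptance region of the likelihood ratio test,
$$\mathcal A=\{Z:\ T(Z)\le1\}.$$
Other positive thresholds only rescale it. The set $\mathcal A$ is a shadow in each of the following cases.

- $T(Z)$ or $\sqrt{T(Z)}$ is the minimum of a fixed linear function subject to an LMI that is jointly affine in $Z$ and the variables.
- $\sqrt{T(Z)}$ is the maximum of an SDP with a fixed feasible set and an objective linear in $Z$, as in $\mathcal R$. Then $\mathcal A$ is the polar of a shadow.
- $T(Z)=\max_{X\in\mathcal K}\operatorname{vec}(Z)^\dagger X\operatorname{vec}(Z)$ for a fixed shadow $\mathcal K$ of positive semidefinite matrices, as in [1]. Then $Z\in\mathcal A$ if and only if some $S\succeq\operatorname{vec}(Z)\operatorname{vec}(Z)^\dagger$ lies in the polar of $\mathcal K$.

We exclude all three, with any number of auxiliary variables. Define
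$$\Phi(p)=p^\dagger(A+cI)p+2|b^\dagger p|\,\|p\|.\tag{6}$$
A unit vector can be rotated in phase into $\Omega$ exactly when $\Phi(p)\ge0$. Call the constraint *nontrivial* if $\Phi$ takes both signs. This means that some direction is strictly feasible and some direction is excluded.

**Theorem 3.5:** Let $M\ge6$ and $\Gamma=\Gamma_\gamma$. Suppose that the constraint in (1) is nontrivial and that
$$\operatorname{rank}(A+\mu I+\mu'R^{-1})\ge8\qquad\text{for all }\mu,\mu'\in\mathbb R.\tag{7}$$
Then $\mathcal A$ is a spectrahedral shadow if and only if $b=0$, $\gamma=0$, or $\gamma=1$.

*Proof:* See Appendix E, which uses the three lemmas below. ■

For $N\ge9$ and any $R$, condition (7) holds for almost every $A$, since Hermitian matrices of corank at least two have real codimension four.

**Example.** Let $R=I$, $N\ge9$, and $M\ge6$. Take any elliptical constraint for which the eigenvalues of $E$ are distinct and exceed $1/2$. Then $b=Ep_0\ne0$ and (7) holds. The center $p_0$ is strictly feasible, and directions orthogonal to it are excluded. Thus $\mathcal A$ is a shadow in the two scenarios of [1] and for no $\gamma$ between them.

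The first lemma is Scheiderer's criterion [15], in the form with semialgebraic functions used by Fawzi [16].

**Lemma 3.6 ([15], [16]):** Let $\Sigma\subset\mathbb R^n$ be a compact semialgebraic set whose convex hull is a shadow. There is a finite-dimensional space $\mathcal U$ of real semialgebraic functions on $\Sigma$ such that every affine function nonnegative on $\Sigma$ is a sum of squares of elements of $\mathcal U$.

We apply it after magnifying a boundary point, an idea also taken from [15], [16]. Let $\theta=(\theta_1,\theta_2)$ be a pair of real quadratic forms on $\mathbb C^3\cong\mathbb R^6$, and put
$$\mathcal M_\theta=\{(s,w)\in\mathbb C^3\times\mathbb C^2:\ \Im w_1\ge\theta_1(s),\ \ \Im w_2=\theta_2(s)\}.$$
A *test function* on $\mathbb C^5$ is a function $f(h)=h^\dagger F_2h+2\Re(f_1^\dagger h)+f_0$ with $F_2\succ0$ and $f_0\in\mathbb R$. We say that $\theta$ has the *SOS property* if, for every test function positive on $\mathcal M_\theta$, the polynomial $f(s,u+j\theta(s))$ is an SOS of real polynomials in $(\Re s,\Im s,u)\in\mathbb R^8$.

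**Lemma 3.7:**

(a) The SOS property is preserved by invertible complex-linear substitutions in $s$, by positive rescaling of each $\theta_i$, and by limits.

(b) Let $\mathcal S$ be a compact, semialgebraic, phase-invariant set of unit vectors in $\mathbb C^6$ such that $\operatorname{conv}\{xx^\dagger:x\in\mathcal S\}$ is a shadow. Let $x_0\in\mathcal S$, and let $(s,w)$ be complex-linear coordinates for $h\in x_0^\perp$. Suppose that, near $h=0$, the normalization of $x_0+h$ lies in $\mathcal S$ exactly when $\varphi_1(h)\ge0$ and $\varphi_2(h)=0$. Suppose also that the $\varphi_i$ are real-analytic and semialgebraic, with
$$\varphi_i=\Im w_i-\theta_i(s)+O(\|s\|^3+\|s\|\|w\|+\|w\|^2).\tag{8}$$
Then $\theta$ has the SOS property.

*Proof:* See Appendix C. ■

The last lemma supplies the obstruction. It is in the spirit of the nonnegative quadratics that fail to be SOS on varieties of non-minimal degree [20], but we need one that is also a Hermitian test function.

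**Lemma 3.8:** For real $\kappa\ne0$, the following pair does not have the SOS property:
$$\theta_1(s)=\Re(s_1^*s_2)-\kappa|s_3|^2+(\Im s_3)^2,\qquad\theta_2(s)=|s_1|^2.\tag{9}$$

*Proof:* See Appendix D. ■

Theorem 3.5 is not a hardness result. Problems with a fixed number of quadratic constraints can be approximated in polynomial time by algebraic methods [21]. Nor does it exclude SDPs built from the data in a more general nonlinear way.

## IV. APPLICATIONS

### A. Adaptive Detection with Steering and Amplitude Mismatch

Suppose that $R$ is unknown and that secondary data provide a scatter matrix $S_s\succ0$. The two-step Generalized Likelihood Ratio Test (GLRT) uses (3) with $S_s$ in place of $R$. For fixed secondary data, Section III applies directly.

The one-step GLRT also leads to $\mathcal P$. Put $S_0=S_s+ZZ^\dagger$ and fix $p,q$. A unitary transformation of the snapshots leaves one primary vector $z=Zq$ and the noise-only scatter matrix $S_0-zz^\dagger$. By the matrix inversion lemma, Kelly's statistic [22] equals $\Lambda/(1+\Lambda)$, where
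$$\Lambda=\frac{|p^\dagger S_0^{-1}Zq|^2}{(p^\dagger S_0^{-1}p)\;q^\dagger(I-Z^\dagger S_0^{-1}Z)q}.$$
Here $I-Z^\dagger S_0^{-1}Z=(I+Z^\dagger S_s^{-1}Z)^{-1}\succ0$, so Theorem 3.3 applies. If each factor has a conic or exterior conic constraint, one SDP computes $\max\Lambda$ exactly. If each has a general constraint of the form (1), Algorithm 1 attains at least half of $\max\Lambda$.

### B. A Constant-Modulus Signal in an Unknown Beam

Let $N=M=n$ and $C=D=I$. The target occupies one of $n$ orthogonal beams, so $x_ix_{i'}^*=0$ for $i<i'$. These are $n(n-1)$ real equations. Its amplitudes have constant modulus and unknown phases, so $|y_1|^2=\dots=|y_n|^2$. These are $n-1$ equations, and $m=n^2-1$.

The set $\mathcal K_{\mathcal X}$ consists of the nonnegative diagonal matrices of trace one, so $\mathcal X$ is exact. Every $Y\in\mathcal K_{\mathcal Y}$ has entries of modulus at most $1/n$. Hence $g^\dagger Yg\le(\sum_i|g_i|)^2/n$, and aligning the phases of $y$ with those of $g$ attains this value. So $\mathcal Y$ is rank-one exact.

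For $G=I$ we have $v(\mathcal P)=1/n$. The feasible point $X=Y=W=I/n$ gives $v(\mathcal R)\ge1$, so the ratio is $n$. For general $m$, take $n=\lfloor\sqrt{m+1}\rfloor$ and add redundant constraints. This completes the proof of Theorem 3.3.

## V. CONCLUSIONS

The tightness theorem of [1] extends to a conic amplitude uncertainty when the steering constraint has no linear term. Over all steering constraints (1), the standard relaxation has worst-case ratio exactly $1+\gamma$ for $\gamma<1$. Under the hypotheses of Theorem 3.5, a linear term also rules out every LMI description of the acceptance region strictly between the two scenarios.

The gap formulas concern the relaxation $\mathcal R$ and worst-case data. It remains open how large another SDP must be to reach a prescribed ratio close to one. We have not optimized the dimensions required in Theorem 3.5.

## APPENDIX

### A. Proof of Lemma 3.2

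If $v(\mathcal R)=0$, any pair in $\mathcal X\times\mathcal Y$ gives an optimal solution of rank one. Assume $v(\mathcal R)>0$.

As in the classical passage from singular values to eigenvalues, replace the two normalizations by $\operatorname{tr}(CX)+\operatorname{tr}(DY)=2$. This enlarges the feasible set. The set stays compact, because $X$ and $Y$ are multiples of elements of $\mathcal K_{\mathcal X}$ and $\mathcal K_{\mathcal Y}$, with factors in $[0,2]$.

Take an extreme point maximizing $\Re\operatorname{tr}(G^\dagger W)$, and write it as $VV^\dagger$ with $r$ independent columns. We use the argument of [4], [5]. If $r^2>m+1$, there is a nonzero Hermitian $\Delta$ such that all $m+1$ constraint functionals vanish on $V\Delta V^\dagger$. Then $V(I\pm\epsilon\Delta)V^\dagger$ is feasible for small $\epsilon$, contradicting extremality. Hence $r^2\le m+1$.

Since $W\ne0$, the numbers $a_1=\operatorname{tr}(CX)$ and $a_2=\operatorname{tr}(DY)$ are positive, and $a_1a_2\le1$. The point $(X/a_1,\,Y/a_2,\,W/\sqrt{a_1a_2})$ is feasible for $\mathcal R$. It has rank $r$ and no smaller objective value, so it is optimal. ■

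### B. Proof of Theorem 3.4

If $\gamma=1$, then $Y=q_0q_0^\dagger$, so $P^\dagger GQ$ has rank at most one. Thus (5) holds with $r=1$. Now let $\gamma<1$, and define the seminorm $\|g\|_\gamma=\max_{q\in\Gamma_\gamma}|g^\dagger q|$.

*Upper bound.* Put
$$\Delta=q_0q_0^\dagger+\frac{I-q_0q_0^\dagger}{1-\gamma}.$$
For $Y\in\mathcal K_{\mathcal Y}$, the number $y_0=q_0^\dagger Yq_0$ is at least $\gamma$. Therefore
$$\operatorname{tr}(\Delta Y)=y_0+\frac{1-y_0}{1-\gamma}\le1+\gamma.$$

We claim that $g^\dagger\Delta^{-1}g\le\|g\|_\gamma^2$. Let $a_1=|q_0^\dagger g|$ and $a_2=(\|g\|^2-a_1^2)^{1/2}$, so that $g^\dagger\Delta^{-1}g=a_1^2+(1-\gamma)a_2^2$. If $a_1^2\ge\gamma\|g\|^2$, then $\|g\|_\gamma=\|g\|$ and the claim holds. Otherwise $\sqrt\gamma\,a_2>\sqrt{1-\gamma}\,a_1$, and
$$\|g\|_\gamma^2\ge(\sqrt\gamma\,a_1+\sqrt{1-\gamma}\,a_2)^2\ge(2-\gamma)a_1^2+(1-\gamma)a_2^2,$$
which again gives the claim.

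By the Cauchy–Schwarz inequality and Lemma 3.1,
$$|\operatorname{tr}(P^\dagger GQ)|^2\le\operatorname{tr}(\Delta Y)\operatorname{tr}(G\Delta^{-1}G^\dagger X)\le(1+\gamma)\max_{x\in\mathcal X}\|G^\dagger x\|_\gamma^2=(1+\gamma)T(Z).$$

*Lower bound.* Rescaling $R$ does not affect the supremum, so assume $(R^{-1})_{11}=1$. Let $p_0=(1,0,\dots,0)^T$ and $u=p-p_0$. For small $\epsilon>0$, impose
$$\frac{|u_1|^2}{\epsilon^2}+\frac{|u_2+ju_1|^2+\sum_{i\ge3}|u_i|^2}{\epsilon^4}\le1.\tag{10}$$
This is an elliptical constraint with $E\succ0$ and diameter $O(\epsilon)$. On the unit sphere, $\Re u_1=-\|u\|^2/2=O(\epsilon^2)$. Put $\sigma=\Im u_1/\epsilon\in[-1,1]$. Uniformly over $p\in\Omega$,
$$p_1=1+O(\epsilon),\qquad p_2/\epsilon=\sigma+O(\epsilon),\qquad p^\dagger R^{-1}p=1+O(\epsilon).$$
Two feasible points $p_\pm$ are given by
$$u_1=-\epsilon^2\pm j\epsilon\sqrt{1-\epsilon^2},\qquad u_2=-ju_1,\qquad u_i=0\quad(i\ge3).$$
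They have $\sigma=\pm1+O(\epsilon^2)$.

Choose a unit vector $q_\perp$ orthogonal to $q_0$. Put $g_+=q_0$ and $g_-=q_\perp/\sqrt{1-\gamma}$, so that $\|g_\pm\|_\gamma=1$. Define $Z$ by the linear identity
$$Z^\dagger R^{-1}p=\tfrac12(p_1+p_2/\epsilon)\,g_++\tfrac12(p_1-p_2/\epsilon)\,g_-.$$
For $p\in\Omega$, this vector is within $O(\epsilon)$ of the segment joining $g_+$ and $g_-$. At $p_\pm$ it equals $g_\pm+O(\epsilon)$. Hence $T(Z)=1+O(\epsilon)$.

Let $x_\pm\in\mathcal X$ be the positive multiples of $(p_\pm,1)$, and take
$$P=\frac{[\sqrt\gamma\,x_+,\ \ x_-]}{\sqrt{1+\gamma}},\qquad Q=[\sqrt\gamma\,q_0,\ \ \sqrt{1-\gamma}\,q_\perp].$$
Then $PP^\dagger\in\mathcal K_{\mathcal X}$ and $QQ^\dagger\in\mathcal K_{\mathcal Y}$. Moreover,
$$\operatorname{tr}(P^\dagger GQ)=\frac{\gamma+1}{\sqrt{1+\gamma}}+O(\epsilon).$$
So $v(\mathcal R)\ge1+\gamma-O(\epsilon)$. ■

### C. Proof of Lemma 3.7

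(a) The first two operations correspond to invertible complex-linear changes of $(s,w)$, which preserve test functions.

For limits, let $\theta^{(n)}\to\theta$, and let $f$ be a test function positive on $\mathcal M_\theta$. The compact set $\{f\le0\}$ misses $\mathcal M_\theta$, so it misses $\mathcal M_{\theta^{(n)}}$ for large $n$. The polynomials $f(s,u+j\theta^{(n)}(s))$ are then SOS. So is their limit, because the cone of SOS polynomials of degree at most four is closed.

(b) *Step 1: a fixed space of functions.* Let $\mathcal S'$ be the set of $h\in x_0^\perp$ for which the normalization of $x_0+h$ lies in $\mathcal S$. A test function is the restriction of a Hermitian form on $\mathbb C^6$ to $x_0+x_0^\perp$, and this form is positive definite on $x_0^\perp$. If the function is nonnegative on $\mathcal S'$, the form is therefore nonnegative on $\mathcal S$.

Apply Lemma 3.6 to $\{xx^\dagger:x\in\mathcal S\}$, and multiply its functions by $\|x_0+h\|$. We obtain a finite-dimensional space $\mathcal U'$ of semialgebraic functions on $\mathcal S'$. Every test function nonnegative on $\mathcal S'$ is an SOS of elements of $\mathcal U'$.

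*Step 2: a generic point.* By (8), the set $\{\varphi_1=\varphi_2=0\}$ is an analytic semialgebraic manifold near $0$. The functions of $\mathcal U'$ are analytic on a dense open subset of this manifold [23]. Take a point $\xi$ of that subset close to $0$.

The differential of $\varphi_i$ at $\xi$ is the imaginary part of a complex-linear form close to $w_i$. Use these two forms and $s$ as coordinates centered at $\xi$, and call them $(s,w)$ again. Then (8) holds with a pair $\theta^\xi$, and $\theta^\xi\to\theta$ as $\xi\to0$. By (a), it suffices to prove the SOS property for $\theta^\xi$.

Near $\xi$, the manifold is an analytic graph $\Im w=\chi(s,u)$, where $u=\Re w$. As $\epsilon\to0$, uniformly on compact sets,
$$\epsilon^{-2}\varphi_i(\epsilon s,\epsilon^2w)\to\Im w_i-\theta_i^\xi(s),\qquad\chi_\epsilon(s,u):=\epsilon^{-2}\chi(\epsilon s,\epsilon^2u)\to\theta^\xi(s).\tag{11}$$

*Step 3: rescaling the space.* Regard the elements of $\mathcal U'$ as analytic germs in $(s,u)$. Give the real coordinates of $s$ weight one and those of $u$ weight two. Choose a basis $\beta_1,\dots,\beta_L$ of these germs adapted to the filtration by weighted order of vanishing.

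The lowest-weight parts $\beta_i^0$ are then linearly independent polynomials, of weights $d_i$. Also,
$$\beta_i^\epsilon(s,u):=\epsilon^{-d_i}\beta_i(\epsilon s,\epsilon^2u)\to\beta_i^0(s,u)$$
uniformly on compact sets.

*Step 4: passing to the limit.* Let $f$ be a test function positive on $\mathcal M_{\theta^\xi}$. Since $\{f\le0\}$ is compact, (11) shows that the test function $f(s/\epsilon,w/\epsilon^2)$ is positive on all of $\mathcal S'$ for small $\epsilon$. By Step 1, there are real matrices $B_\epsilon\succeq0$ with
$$f(s,u+j\chi_\epsilon(s,u))=(\beta^\epsilon)^TB_\epsilon\,\beta^\epsilon$$
on the unit ball of $\mathbb R^8$.

Integrate over this ball. The left side stays bounded, and $\int\beta^\epsilon(\beta^\epsilon)^T$ tends to a positive definite matrix. Hence the $B_\epsilon$ are bounded, and a subsequence converges to some $B\succeq0$. In the limit,
$$f(s,u+j\theta^\xi(s))=(\beta^0)^TB\,\beta^0.$$
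This polynomial identity holds on a ball, hence everywhere, and its right side is an SOS. ■

### D. Proof of Lemma 3.8

Consider the complex line in $\mathbb C^5$ given by
$$s=(\zeta,\ (\kappa-1)\zeta,\ \zeta),\qquad w=(-j,\ j(\zeta+1)),\qquad\zeta\in\mathbb C.$$
On this line,
$$\Im w_1-\theta_1=(\Re\zeta)^2-1,\qquad\Im w_2-\theta_2=\Re\zeta+1-|\zeta|^2.\tag{12}$$
On the disc $|\zeta|\le1$, the first expression is nonnegative only at $\zeta=\pm1$. There it is zero, and the second equals $\pm1$. The disc therefore misses the closed set $\mathcal M_\theta$.

Define the test function
$$f=|s_3|^2-1-\frac1K+K\Big(|s_1-s_3|^2+|s_2-(\kappa-1)s_3|^2+|w_1+j|^2+|w_2-j(s_3+1)|^2\Big).$$
As $K\to\infty$, the set $\{f\le0\}$ shrinks to the disc. Fix $K$ so large that $f>0$ on $\mathcal M_\theta$.

Suppose that the SOS property holds. Restrict to real $s$ and $u=0$, and put $\tilde f(s,v)=f(s,jv)$, a real quadratic polynomial on $\mathbb R^3\times\mathbb R^2$. Now $\theta_1=s_1s_2-\kappa s_3^2$ and $\theta_2=s_1^2$, and
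$$\tilde f(s,\theta(s))=\sum_i\pi_i(s)^2$$
for polynomials $\pi_i$ of degree at most two.

The quartic part of the left side is a quadratic form in $(\theta_1,\theta_2)$. It is constant on the curve $s=(1,\kappa t^2,t)$, where $\theta_1=0$ and $\theta_2=1$. The quadratic part of each $\pi_i$ is thus bounded on this curve, and hence constant on it. Comparing powers of $t$ shows that this part lies in the span of $\theta_1$ and $\theta_2$. Consequently $\pi_i(s)=L_i(s,\theta(s))$ for affine functions $L_i$ on $\mathbb R^5$.

The quadratic polynomial $\delta=\tilde f-\sum_iL_i^2$ vanishes when $v=\theta(s)$. We examine this identity degree by degree.

- In degree four, the independence of $\theta_1^2,\theta_1\theta_2,\theta_2^2$ shows that $\delta$ has no term quadratic in $v$.
- In degree three, the mixed terms $v_1\ell_1(s)+v_2\ell_2(s)$ of $\delta$ satisfy $\theta_1\ell_1+\theta_2\ell_2=0$. Since $\kappa\ne0$, the forms $\theta_1,\theta_2$ are coprime. The linear forms $\ell_1,\ell_2$ must vanish.

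It follows that
$$\delta=\mu_1(v_1-\theta_1(s))+\mu_2(v_2-\theta_2(s))$$
for real constants $\mu_1,\mu_2$.

The points $\zeta=\pm1$ have real $s$ and purely imaginary $w$. By (12), the values of $\delta$ at them sum to zero. But $\delta\le\tilde f=-1/K$ at both, a contradiction. ■

### E. Proof of Theorem 3.5

If $b=0$ or $\gamma\in\{0,1\}$, the relaxation is tight by Theorems 3.3 and 3.4, so $\mathcal A$ is a shadow. Now let $b\ne0$ and $0<\gamma<1$, and suppose that $\mathcal A$ is a shadow.

*Step 1: a boundary direction.* Consider the vectors $p$ for which $b^\dagger p=0$, or for which $p,b,Ap$ are linearly dependent. They form a complex algebraic subset of $\mathbb C^N$.

This subset is proper. Otherwise $p,b,Ap$ would be dependent for all $p$, and the compression of $A$ to $b^\perp$ would be scalar. Some $A+\mu I$ would then have rank at most two, contrary to (7).

Its complement is therefore connected and dense. As $\Phi$ takes both signs, it has a zero $\bar p$ in this complement. Scale $\bar p$ so that $x_0=R^{-1/2}\bar p$ is a unit vector.

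Put $\tau=\|\bar p\|/|b^\dagger\bar p|$ and substitute $p=R^{1/2}x$. Then
$$\Phi(R^{1/2}x)=x^\dagger Hx-\psi(x)^2,$$
where
$$H=R^{1/2}\big(A+(c+\tau^{-1})I+\tau bb^\dagger\big)R^{1/2},\qquad\psi(x)=\sqrt\tau\,|b^\dagger p|-\|p\|/\sqrt\tau.$$
The function $\psi$ is analytic near $x_0$ and vanishes at $x_0$. Its differential there is $h\mapsto\Re(d^\dagger h)$, with
$$d=R^{1/2}\left(\sqrt\tau\,\frac{b\,b^\dagger\bar p}{|b^\dagger\bar p|}-\frac{\bar p}{\sqrt\tau\,\|\bar p\|}\right).$$
Let $g=Hx_0$. Both $g$ and $d$ are orthogonal to $x_0$. They are linearly independent, because $\bar p,b,A\bar p$ are. We have
$$\Phi(R^{1/2}(x_0+h))=2\Re(g^\dagger h)+h^\dagger Hh-(\Re(d^\dagger h))^2+O(\|h\|^3).\tag{13}$$

*Step 2: three tangent vectors.* By (7), $H-\lambda I$ has rank at least seven for every real $\lambda$. A Hermitian form vanishing on a subspace of codimension three has rank at most six. Hence $\{x_0,g,d\}^\perp$ contains a two-dimensional subspace $\mathcal L$ on which the compression of $H$ has distinct eigenvalues.

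Choose $e_3\in\{x_0,g\}^\perp$ with $d^\dagger e_3=j$. Choose $\lambda$ strictly between those two eigenvalues, such that the form $F=H-\lambda I$ is nondegenerate on $\mathcal L+\mathbb Ce_3$. This excludes at most three values of $\lambda$.

On $\mathcal L$, the form $F$ has signature $(1,1)$. So $\mathcal L$ has a basis $e_1,e_2$ with
$$\|e_1\|=1,\qquad e_1^\dagger Fe_1=e_2^\dagger Fe_2=0,\qquad e_1^\dagger Fe_2=-\tfrac12.$$
Add a vector of $\mathcal L$ to $e_3$ to make it $F$-orthogonal to $\mathcal L$. Then $\kappa=e_3^\dagger Fe_3\ne0$. For $h=\sum_is_ie_i$,
$$h^\dagger Fh-(\Re(d^\dagger h))^2=-\Re(s_1^*s_2)+\kappa|s_3|^2-(\Im s_3)^2.\tag{14}$$

*Step 3: a face of the polar set.* Choose a unit vector $e_4$ orthogonal to $x_0,g,e_1,e_2,e_3$. Let $\mathcal E$ be the span of these six vectors, and put $a=\sqrt\gamma\,x_0+\sqrt{1-\gamma}\,e_4$.

The polar of $R^{-1/2}\mathcal A$ is the shadow
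$$\mathcal B=\operatorname{conv}\{xq^\dagger:\ \|x\|=1,\ \Phi(R^{1/2}x)\ge0,\ q\in\Gamma_\gamma\}.$$
Since $M\ge6$, there is a linear isometry $V:\mathcal E\to\mathbb C^M$ with $Va=q_0$. Extend it by zero on $\mathcal E^\perp$. For unit vectors $x$ and $q$, we have $\Re\operatorname{tr}(Vxq^\dagger)\le1$, with equality exactly when $x\in\mathcal E$ and $q=Vx$.

Take the face of $\mathcal B$ on which equality holds, and multiply it on the right by $V$. The result is the convex hull of the matrices $xx^\dagger$ with $x\in\mathcal E$, $\|x\|=1$, $\Phi(R^{1/2}x)\ge0$, and $|a^\dagger x|^2\ge\gamma$. Take the further face on which the last inequality is an equality. Both faces are affine sections. Thus $\operatorname{conv}\{xx^\dagger:x\in\mathcal S\}$ is a shadow, where
$$\mathcal S=\{x\in\mathcal E:\ \|x\|=1,\ \Phi(R^{1/2}x)\ge0,\ |a^\dagger x|^2=\gamma\}.$$

*Step 4: the local model.* For $h\in\mathcal E\cap x_0^\perp$, define
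$$\varphi_2(h)=\gamma^{-1}|a^\dagger(x_0+h)|^2-\|x_0+h\|^2,\qquad\varphi_1(h)=\Phi(R^{1/2}(x_0+h))+\lambda\varphi_2(h).$$
The conditions $\varphi_1\ge0$ and $\varphi_2=0$ describe $\mathcal S$ as required in Lemma 3.7(b). With $\omega=\sqrt{(1-\gamma)/\gamma}>0$,
$$\varphi_2(h)=2\omega\,\Re(e_4^\dagger h)+\omega^2|e_4^\dagger h|^2-\|h\|^2.$$

Put $w_2=2j\omega\,e_4^\dagger h$ and $w_1=2j\,g^\dagger h+\lambda w_2$. Let $\sum_is_ie_i$ be the orthogonal projection of $h$ onto the span of $e_1,e_2,e_3$. Then $(s,w)$ are complex-linear coordinates. By (13) and (14), expansion (8) holds with $\theta_1$ as in (9) and
$$\theta_2(s)=\|s_1e_1+s_2e_2+s_3e_3\|^2.$$
By Lemma 3.7(b), this pair has the SOS property.

Finally, substitute $(s_1,\eta^2s_2,\eta s_3)$ for $s$, with $\eta>0$, and divide the first form by $\eta^2$. The first form is unchanged, and the second tends to $|s_1|^2$ as $\eta\to0$. By Lemma 3.7(a), the pair (9) has the SOS property. This contradicts Lemma 3.8. ■
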